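\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{The least long-range dependence attainable by blocking or delaying Poisson sessions of on--off sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sessions arrive as a Poisson process, have lifetimes with tail index $\beta\in(1,2)$, and transmit as heavy-tailed on--off sources. Their total traffic has Hurst index $(3-\beta)/2$, in the sense of variance growth. We determine how far this index can be lowered by a stationary controller that decides when sessions start, but can neither foresee the behavior of a new session nor interfere with one in progress. The answers are exact outside a discrete set of loads. If sessions may be blocked, the least index is a step function of the carried load, given by an integer program. It reaches zero at a finite load, however small the positive blocking probability. If sessions may only be delayed, the infimum is $1/\beta$ once the mean traffic rate exceeds the peak rate of one session. We also find the exact trade-off with the tail of the number of waiting sessions; no reduction is possible if that number has finite mean. For controllers that see only session starts and ends, the Hurst parameter obtained by Rolls through random centering is a lower bound. Blocking attains it at every integer carried load and at every sufficiently large one.
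\end{abstract}

\noindent\textbf{Keywords:} Teletraffic, long-range dependence, Hurst index, heavy tails, admission control, traffic shaping.

\section{Introduction}

Heavy-tailed durations are the standard explanation for long-range dependence in packet traffic. They produce it in superpositions of on--off sources [Taqqu, Willinger and Sherman (1997)] and in the infinite source Poisson model [Cox (1984)]. In both, a tail index $\beta\in(1,2)$ gives the Hurst index $(3-\beta)/2$. The scaling limits of these and many related models are well understood [Mikosch et al.\ (2002); Leipus, Pilipauskait\.e and Surgailis (2021)].

Whether a network can remove this dependence has mostly been studied one mechanism at a time. Vamvakos and Anantharam (1998) proved that infinite source Poisson traffic is still long-range dependent after a leaky bucket. The simulations of Bregni, Cioffi and Giacomazzi (2008) point the same way. The passage of long-range dependence through queues is studied by Daley and Vesilo (1997) and, in a large deviations form, by Wischik and Ganesh (2004). Kurtz (1996) allowed the session arrival rate to depend on the state of the system. Budhiraja, Pipiras and Song (2015) used such feedback as an admission control and obtained a fractional Ornstein--Uhlenbeck limit. We know of no earlier work that minimizes the Hurst index over all controls.

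Rolls (2010) combined the two basic models by placing an on--off source inside each Poisson session. He centered the workload at its conditional mean given the sessions, and found that the remainder has a smaller Hurst parameter $H_0$, which can equal $1/2$. He then asked whether a network element that is told when sessions start and end could benefit from this. Random centering by itself leaves the traffic unchanged, so it does not show that any actual stream can have the smaller index.

This paper finds the smallest Hurst index that the actual traffic in Rolls's model can be given by controlling when sessions start. There are four findings.
\begin{enumerate}
\item Heavy tails force a definite amount of dependence under any feedback. If the mean number $m$ of sessions in progress is not an integer, that number has Hurst index at least $1-\lceil m\rceil(\beta-1)/2$. This holds for every stationary start process that does not anticipate the lifetimes. For the traffic, the corresponding bound is given by an integer program.
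\item Outside a discrete set of loads, a simple blocking rule attains this bound, at any positive blocking probability.
\item Delaying sessions without loss cannot bring the index below $1/\beta$. It can come arbitrarily close when the mean traffic rate exceeds the peak rate of one session. The price is a heavy-tailed number of waiting sessions, and we find the exact trade-off at all but two loads.
\item A controller that sees only session signals cannot go below $H_0$. With blocking it reaches $H_0$ when $m$ is large enough, and also whenever $m$ is an integer.
\end{enumerate}
These statements concern the growth of the variance at a fixed arrival rate.

Several ideas are borrowed. Integer programs that select the cheapest set of long sessions, and the exclusion of critical loads, come from the analysis of uncontrolled fluid queues [Zwart, Borst and Mandjes (2004); Borst and Zwart (2005)]. Our blocking rule is an all-or-nothing form of the workload feedback of Budhiraja, Pipiras and Song (2015). Our delay rule is a token bucket with a variable rate. The main new steps are lower bounds that no reaction of the controller can defeat, and the choice of a token rate that decreases slowly to the mean traffic rate.

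Section~\ref{s:back} fixes notation and Section~\ref{s:model} defines the controls. Section~\ref{s:main} states and proves the main results. Section~\ref{s:queue} gives a backlog bound and a Brownian limit for the controlled traffic. Section~\ref{s:conc} concludes.

\section{Background}\label{s:back}

Let $\{W(t),t\in\mathbb R\}$ be a stationary alternating on--off process, equal to $1$ when on and $0$ when off. The on and off periods are independent and have densities. Their means are $\mu_1,\mu_2$, and their tails are regularly varying with indices $-\alpha_1,-\alpha_2$, where $1<\alpha_1,\alpha_2<2$. Put $\mu=\mu_1/(\mu_1+\mu_2)$ and $\alpha_{\min}=\min\{\alpha_1,\alpha_2\}$. Like Rolls (2010), we assume that the autocovariance $r(t)$ of $W$ is regularly varying with index $1-\alpha_{\min}$. This is used only for controllers restricted to session signals.

The lifetime $V>0$ of a session is independent of $W$ and has mean $\mu_V$. Its tail $\bar G(x)=\PP(V>x)$ is regularly varying with index $-\beta$, where $1<\beta<2$. Write $\bar G_I(x)=\int_x^\infty\bar G(u)\,du$. By Karamata's theorem [Bingham, Goldie and Teugels (1987)], for $x\ge1$,
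\begin{equation}\label{kar}
\E[V;V>x]\le Kx\bar G(x),\qquad \E[V\min(V,x)]\le Kx^2\bar G(x).
\end{equation}
The \emph{mark} of a session is $M=(V,W)$. At age $u$ the session transmits at rate $Z(u)=W(u)\mathbf 1_{[0,V)}(u)$. Its total work $w=\int Z(u)\,du\le V$ has mean $\bar w=\mu\mu_V$.

As in Daley (1999), the \emph{Hurst index} of a stationary rate process $A$ is defined through its variance:
\[
H(A)=\inf\Bigl\{h\ge0:\ \Var\int_0^TA(t)\,dt=O(T^{2h})\Bigr\}.
\]
The variance of the randomly centered workload, per unit arrival rate, is
\begin{equation}\label{v0}
v_0(T)=2\int_0^T\!\!\int_0^y r(x)\bar G_I(x)\,dx\,dy=T^{2H_0+o(1)},\qquad
H_0=\max\Bigl\{\frac12,\frac{4-\alpha_{\min}-\beta}{2}\Bigr\}.
\end{equation}
The exponent follows from Karamata's theorem; see Rolls (2010, Lemmas 4.1 and 4.2). When the inner integral converges its limit is positive, since $2\int_0^\infty r\bar G_I=\E[(w-\mu V)^2]$.

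Throughout, $K$ is a finite positive constant that may change from line to line, and $\eps>0$ is small. A bound $T^{a+O(\eps)}$ holds for large $T$, with an implied constant that does not depend on $\eps$. An event has \emph{overwhelming probability} if its complement has probability $O(T^{-p})$ for every $p$. The abbreviation $\int_s^tA$ stands for $\int_s^tA(u)\,du$.

\section{The model description}\label{s:model}

A \emph{start process} is a stationary marked point process $\{(\sigma_n,M_n),n\in\mathbb Z\}$ with finite positive intensity $\nu$. The times $\sigma_n$ are nondecreasing, with $\sigma_0\le0<\sigma_1$. The process is \emph{nonanticipating} if, for each $n\ge1$, the mark $M_n=(V_n,W_n)$ has the law of $M$ and is independent of
\[
\{\sigma_j,\ j\le n\}\cup\{M_j,\ j<n\}.
\]
This allows arbitrary feedback and randomization. It even allows the controller to learn the whole future of a session as soon as that session has started. The traffic rate and the number of sessions in progress are
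\[
A(t)=\sum_nZ_n(t-\sigma_n),\qquad B(t)=\sum_n\mathbf 1_{[0,V_n)}(t-\sigma_n).
\]

For a nonanticipating start process, $M_1,M_2,\dots$ are i.i.d.\ and independent of $\{(\sigma_j,M_j),j\le0\}$. Moreover, for $\phi\ge0$,
\begin{equation}\label{camp}
\E\sum_n\phi(\sigma_n,M_n)=\nu\int\E\phi(t,M)\,dt.
\end{equation}
This follows from the definition when $\phi$ vanishes for $t\le0$, and then in general by stationarity. Hence the \emph{carried load} is $m=\E B(0)=\nu\mu_V$, and the mean traffic rate is $c=\E A(0)=m\mu$.

Now let sessions arrive as a Poisson process of rate $\lambda$, with \emph{offered load} $\rho=\lambda\mu_V$. A \emph{policy} is a nonanticipating start process that is jointly stationary with the arrivals.
\begin{itemize}
\item In a \emph{blocking policy} the start times are a subset of the arrival times. The blocking probability is $1-m/\rho$.
\item In a \emph{delay policy} there is a jointly stationary, finite number $N(t)\ge0$ of waiting sessions. The increment $N(t)-N(s)$ equals the arrivals minus the starts in $(s,t]$. By the ergodic theorem $\nu=\lambda$, so $m=\rho$.
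\item A policy is \emph{signal-based} if the $W_n$ are i.i.d.\ and independent of $\{(\sigma_n,V_n),n\in\mathbb Z\}$. This is the case when the controller sees arrivals, starts and ends of sessions, but not their traffic.
\end{itemize}

Call $c>0$ \emph{critical} if $c=i\mu+j$ for some integers $i,j\ge0$. Each bounded interval contains finitely many critical values. Define
\begin{equation}\label{kappa}
\kappa(c)=\min\{i(\beta-1)+j(\alpha_1+\beta-2):\ i,j\in\mathbb Z_{\ge0},\ i\mu+j>c\}.
\end{equation}
Here $i$ counts long sessions that transmit at their mean rate, and $j$ counts long sessions that stay on. Note that $\kappa(c)\ge\beta-1$, and $\kappa(c)\to\infty$ as $c\to\infty$.

We also use the \emph{unit-rate case}, in which $W\equiv1$, $\mu=1$ and $A=B$. There we take $j=0$, so the critical values are the integers and $\kappa(m)=(\lfloor m\rfloor+1)(\beta-1)$. Every argument below that does not involve $r$ or $\alpha_1$ applies to this case as written. The steps involving $\alpha_1$ are not needed in it.

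\section{Main results}\label{s:main}

The first theorem makes no assumption about arrivals.

\begin{theorem}\label{t:lower}
Consider any nonanticipating start process with mean traffic rate $c$. Let $i,j\ge0$ be integers. Suppose that the sum $i\mu+j$ exceeds $c$, and falls strictly below $c$ when some one of its $i+j$ terms is removed. Then
\[
\Var\int_0^TA\ge T^{2-i(\beta-1)-j(\alpha_1+\beta-2)-o(1)}.
\]
In particular, $H(A)\ge1-\kappa(c)/2$ if $c$ is not critical. Likewise, $H(B)\ge1-\lceil m\rceil(\beta-1)/2$ if $m$ is not an integer.
\end{theorem}

\begin{theorem}[Blocking]\label{t:block}
Let $0<m<\rho$, and consider blocking policies with carried load $m$.
\begin{enumerate}
\item[(a)] If $m\mu$ is not critical, the minimum of $H(A)$ is $\max\{0,\,1-\kappa(m\mu)/2\}$.
\item[(b)] Over signal-based policies, the minimum of $H(A)$ is
\[
\begin{cases}
\max\{H_0,\ 1-\lceil m\rceil(\beta-1)/2\},& m\text{ not an integer},\\
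H_0,& m\text{ an integer}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Let $\mathcal D_0$ be the class of all delay policies. For $\eta>0$, let $\mathcal D_\eta$ consist of those with $\PP(N(0)>x)\le x^{-\eta+o(1)}$. Put
\[
h(\eta)=\frac12+\frac{2-\beta}{2\max\{\beta-\eta,1\}},\qquad
f(\rho)=\begin{cases}(3-\beta)/2,&\rho<1,\\ (4-\alpha_1-\beta)/2,&1<\rho<1/\mu,\\ 0,&\rho>1/\mu.\end{cases}
\]
The function $h$ increases from $1/\beta$ at $\eta=0$ to $(3-\beta)/2$ at $\eta=\beta-1$, and is constant afterwards.

\begin{theorem}[Delay]\label{t:delay}
Let $\eta\ge0$. At every load, each policy in $\mathcal D_\eta$ has $H(A)\ge h(\eta)$.
\begin{enumerate}
\item[(a)] If $\rho\notin\{1,1/\mu\}$, the infimum of $H(A)$ over $\mathcal D_\eta$ is $\max\{h(\eta),f(\rho)\}$.
\item[(b)] Over signal-based policies in $\mathcal D_\eta$, the infimum is $(3-\beta)/2$ if $\rho<1$, and $\max\{h(\eta),H_0\}$ if $\rho>1$.
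\end{enumerate}
For $\eta>0$ these infima are attained.
\end{theorem}

For example, take $\beta=1.2$, $\alpha_1=\alpha_2=1.4$ and $\mu=1/2$, as in the first three simulation series of Rolls (2010). Without control the index is $0.9$. For noninteger $m$, the best blocking policy gives $\max\{0,1-\lceil m\rceil/10\}$. The best signal-based blocking policy gives $0.9$ for $m<1$, $0.7$ at $m=1$, $0.8$ for $1<m<2$, and $0.7$ for $m\ge2$. For $\rho>2$, delay alone can approach $5/6$.

Section~\ref{s:low} proves the lower bounds. Section~\ref{s:env} constructs two envelopes that do not depend on the policy. These are applied to a blocking rule in Section~\ref{s:blk} and to a delay rule in Section~\ref{s:del}. Section~\ref{s:proofs} assembles the results.

\subsection{Lower bounds}\label{s:low}

The idea behind Theorem~\ref{t:lower} is to place the long sessions at given positions in the order of starts, instead of at given times. A controller that keeps starting sessions collects all of them, and then carries too much traffic. A controller that stops early carries too little.

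\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $k=i+j$. List the $k$ terms as $z_1,\dots,z_k$, with partial sums $s_l$ and $s_0=0$, so that $s_{k-1}<c<s_k$. Choose $\delta\in(0,1)$ with
\[
s_{k-1}+(2k+3)\delta\le c\le s_k-(2k+3)\delta .
\]
Put $T'=(2k+2)T$. Say that a mark has \emph{type $\mu$} if $V>T'$ and $|\int_0^u(W-\mu)|\le\delta T$ for all $u\le T'$. Say that it has \emph{type $1$} if $V>T'$ and $W=1$ on $[0,T']$. The first event has probability $T^{-\beta+o(1)}$, by the ergodic theorem. The second has probability $T^{1-\alpha_1-\beta+o(1)}$, because the residual on period has tail index $\alpha_1-1$.

Let $n=\lfloor\delta T/(2\mu_V)\rfloor$. Let $E$ be the event that
\begin{enumerate}
\item[(i)] for some $1\le n_1<\dots<n_k\le n$, the mark $M_{n_l}$ has type $z_l$ for each $l$, and the other $n-k$ lifetimes among $V_1,\dots,V_n$ sum to at most $\delta T$; and
\item[(ii)] the residual lifetimes of the sessions in progress at time $0$ sum to at most $\delta T$.
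\end{enumerate}
Different index sets in (i) give disjoint events, since the $n_l$ are exactly the indices with lifetime above $T'$. Condition (ii) is independent of (i), and its probability tends to one. By the law of large numbers,
\begin{equation}\label{PE}
\PP(E)\sim\binom nk\prod_{l=1}^k\PP(M\text{ has type }z_l)=T^{-i(\beta-1)-j(\alpha_1+\beta-2)+o(1)}.
\end{equation}

On $E$, put $\tau_0=0$ and $\tau_l=\sigma_{n_l}$. Let $l$ be the least index with $\tau_{l+1}>\tau_l+2T$, and let $l=k$ if there is none. Then $\tau_l\le2lT$. So $[\tau_l,\tau_l+2T]$ contains an interval $J=[aT,(a+1)T]$ with $a\in\{0,\dots,2k+1\}$. Sessions $n_1,\dots,n_l$ are in progress throughout $J$. Their total work in $J$ is within $2l\delta T$ of $s_lT$.

If $l=k$, this gives $\int_JA\ge(c+\delta)T$. If $l<k$, no session with index $n_{l+1}$ or larger has started by the end of $J$. By (i) and (ii), all sessions other than $n_1,\dots,n_l$ then contribute at most $2\delta T$. Hence $\int_JA\le(c-\delta)T$. Stationarity and Chebyshev's inequality yield
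\[
\PP(E)\le(2k+2)\,\PP\Bigl(\Bigl|\int_0^T(A-c)\Bigr|\ge\delta T\Bigr)\le\frac{2k+2}{\delta^2T^2}\Var\int_0^TA .
\]
With \eqref{PE}, this proves the first claim.

Removing a term from a minimizer in \eqref{kappa} leaves a sum that is at most $c$. If $c$ is not critical, the sum is strictly below $c$, which gives the second claim. The third is the second in the unit-rate case.
\end{proof}

\begin{lemma}\label{l:signal}
A signal-based policy has $H(A)=\max\{H(B),H_0\}$.
\end{lemma}

\begin{proof}
Condition on $\{(\sigma_n,V_n)\}$. The conditional mean of $A(t)$ is $\mu B(t)$. The conditional covariance of $A(s)$ and $A(t)$ is $r(|t-s|)$ times the number of sessions in progress at both times. By \eqref{camp}, this number has mean $\nu\bar G_I(|t-s|)$. Therefore
\[
\Var\int_0^TA=\mu^2\Var\int_0^TB+\nu v_0(T),
\]
and \eqref{v0} applies.
\end{proof}

\begin{lemma}\label{l:dlower}
Every policy in $\mathcal D_\eta$, $\eta\ge0$, has $H(A)\ge h(\eta)$.
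\end{lemma}

\begin{proof}
We may assume $\eta\le\beta-1$. Here $c=\lambda\bar w$. Let $x=x(T)$ satisfy $x/T\to0$ and $T\bar G(x)\to0$. Then $x\ge T^{1/\beta-o(1)}$. Put $n=\lfloor\lambda T-2x\rfloor$, and let $w_1,w_2,\dots$ be the works of sessions $1,2,\dots$.

Truncation at $x$ and \eqref{kar} show that, with probability tending to one, $n-1$ of these works are all at most $x$ and have sum at least $cT-(2\bar w+2)x$. The ergodic theorem for $W$ gives $\PP(w>y)\ge\frac12\bar G(2y/\mu)$ for large $y$. Now require the remaining work to exceed $(2\bar w+4)x$. The $n$ choices of its index give disjoint events, so
\[
\PP(w_1+\dots+w_n>cT+2x)\ge T\bar G(x)/K .
\]

Let $R$ be the residual work at time $T$ of the sessions then in progress. By \eqref{camp} and \eqref{kar},
\[
\PP(R>x)\le x^{-1}\E\min(R,x)\le\lambda x^{-1}\E[V\min(V,x)]\le Kx\bar G(x).
\]
If $(0,T]$ contains at least $\lambda T-x$ arrivals and $N(T)\le x$, it contains at least $n$ starts. In that case $\int_0^TA\ge w_1+\dots+w_n-R$. Consequently
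\[
\PP\Bigl(\int_0^T(A-c)>x\Bigr)\ge\frac{T\bar G(x)}K-\PP(N(0)>x)-Kx\bar G(x)-e^{-x^2/(2\lambda T)} .
\]
The last two terms are $o(T\bar G(x))$. If $\PP(N(0)>x)$ is also $o(T\bar G(x))$, we obtain
\[
\Var\int_0^TA\ge Tx^{2-\beta-o(1)}.
\]

For $\eta>0$, this applies to $x=T^\gamma$ whenever $1/\beta<\gamma<1/(\beta-\eta)$. Letting $\gamma$ increase to $1/(\beta-\eta)$ gives the claim.

For $\eta=0$, choose $a_T$ with $T\bar G(a_T)\to1$. For each fixed $\omega$, we have $T\bar G(\omega a_T)\to\omega^{-\beta}$, whereas $\PP(N(0)>\omega a_T)\to0$. So $x=\omega_Ta_T$ is admissible if $\omega_T\to\infty$ slowly enough. The variance is then at least $T^{2/\beta-o(1)}$.
\end{proof}

\subsection{Two envelopes}\label{s:env}

\begin{lemma}\label{l:onoff}
For each $\delta>0$,
\[
\PP\Bigl(\sup_{0\le s\le t\le S}\int_s^t(W-\mu)>\delta S\Bigr)\le S^{1-\alpha_1+o(1)}.
\]
\end{lemma}

\begin{proof}
Let $X_0$ be the residual on time at $0$, equal to zero if $W(0)=0$. Let $X_1,X_2,\dots$ be the later on periods. For $n\ge2$, let $X_n'$ be the off period just before $X_n$. Put $b=S^{1-\eps}$ and $n_0=\lceil2S/\mu_1\rceil$. Outside an event of probability $S^{1-\alpha_1+O(\eps)}$, we have $X_0,\dots,X_{n_0}\le b$ and $X_1+\dots+X_{n_0}>S$. The supremum is then at most
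\[
2b+\max_{1\le k\le l\le n_0}\ \sum_{n=k+1}^l\bigl[(1-\mu)\min(X_n,b)-\mu\min(X_n',b)\bigr].
\]
The summands are i.i.d.\ and bounded by $b$, with second moment at most $Kb$. Their mean tends to zero, because $(1-\mu)\mu_1=\mu\mu_2$. By Bernstein's inequality, the maximum exceeds $\delta S/2$ with probability at most $n_0^2\exp(-S^\eps/K)$.
\end{proof}

Let $\{(t_i,M_i)\}$ be a Poisson process of rate $\Lambda$ on $\mathbb R$ with i.i.d.\ marks. We call its points \emph{offers}; both rules below start a subset of them. Let $B^*(t)$ be the number of offers with $t_i\le t<t_i+V_i$. For a noncritical $c_0>0$ and for $0<c_1<\Lambda\bar w$, define
\begin{align*}
U_t&=\sup_{s\le t}\Bigl\{\sum_{t_i\le s}\int_s^tZ_i(u-t_i)\,du-c_0(t-s)\Bigr\},\\
L_t&=\sup_{s\le t}\Bigl\{c_1(t-s)-\sum_{s<t_i\le t}\int_s^tZ_i(u-t_i)\,du\Bigr\}.
\end{align*}
Both processes are stationary and nonnegative. The first bounds the excess that can build up while all offers are refused. The second bounds the deficit that can build up while all are accepted.

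\begin{lemma}\label{l:env}
\begin{enumerate}
\item[(a)] There is $\theta>0$ with $\PP(L_0>x)\le Ke^{-\theta x}$. With overwhelming probability, $L_t\le T^\eps$ and $B^*(t)\le T^\eps$ for all $|t|\le T$.
\item[(b)] For an interval $I$ of any length $T$, as $x\to\infty$,
\[
\PP\Bigl(\sup_{t\in I}U_t>x\Bigr)\le(1+T/x)\,x^{-\kappa(c_0)+o(1)},
\]
where the $o(1)$ does not depend on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w(u)=\int_0^uZ$. Fix $c_2\in(c_1,\Lambda\bar w)$. Choose $\ell$ large, and then $\theta$ small, so that $\Lambda(1-\E e^{-\theta w(\ell)})\ge\theta c_2$. Let $F_s$ be the work done by time $0$ by the offers in $(-s,0]$. It increases with $s$, and
\[
\E e^{-\theta F_s}=\exp\Bigl(-\Lambda\int_0^s(1-\E e^{-\theta w(u)})\,du\Bigr)\le e^{-\theta c_2(s-\ell)}.
\]
Thus $\PP(L_0>x)\le\sum_{n\ge0}\PP(c_1(n+1)-F_n>x)\le Ke^{-\theta x}$. On $[n,n+1]$ we have $L_t\le L_n+c_1$, and $B^*$ is bounded by a Poisson variable of mean $\Lambda(\mu_V+1)$. A union bound completes (a).

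(b) By stationarity it suffices to prove $\PP(\sup_{-x\le t\le0}U_t>x)\le x^{-\kappa(c_0)+o(1)}$. Since $c_0$ is not critical, there is $g\in(0,1)$ such that $i\mu+j\le c_0$ implies $i\mu+j\le c_0-g$. Put $\delta=g\mu/(8c_0)$.

Given a large $S$, call an offer \emph{long} if its lifetime exceeds $S^{1-2\eps}$ and it is alive at some time in $[-S,0]$. Call a long offer \emph{bursty} if its on--off process, placed at its offer time, has $\int_s^t(W-\mu)>\delta S$ for some $-S\le s\le t\le0$. Let $j$ count the bursty offers and $i$ the other long ones. These are independent Poisson variables. By \eqref{kar} and Lemma~\ref{l:onoff},
\[
\E i\le\Lambda\E[S+V;V>S^{1-2\eps}]\le S^{1-\beta+O(\eps)},\qquad \E j\le S^{2-\alpha_1-\beta+O(\eps)} .
\]

Call $S$ \emph{good} if $i\mu+j\le c_0$ and $B^*\le S^\eps$ on $[-S,0]$. If $i\mu+j>c_0$, then $(i,j)$ dominates one of finitely many minimal pairs with this property. A Poisson variable of mean $a$ is at least $n$ with probability at most $a^n$. Hence
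\[
\PP(S\text{ is not good})\le S^{-\kappa(c_0)+O(\eps)}.
\]

Suppose $S$ is good and $-S\le s\le t\le0$. Offers alive at $s$ that are not long have total work at most $S^{1-\eps}$. So the expression in braces in the definition of $U_t$ is at most
\[
(i\mu+j-c_0)(t-s)+i\delta S+S^{1-\eps}\le-g(t-s)+gS/4 .
\]
For $S=4x$ this is at most $x$. For $S=2^nx$ with $n\ge3$, it is negative when $s\le-S/2$ and $t\ge-x$. Thus $\sup_{-x\le t\le0}U_t\le x$ if all the scales $2^nx$, $n\ge2$, are good. Sum over $n$ and let $\eps\downarrow0$.
\end{proof}

Two further facts are used for both rules. First, if only offers are started, then $Y=\int_0^T(A-c)$ satisfies $|Y|\le cT+\int_0^TB^*$. Since $B^*(t)$ is Poisson,
\begin{equation}\label{crude}
\E|Y|^q=O(T^q)\ \text{ for every }q\ge1,\qquad\text{and so}\qquad\E[Y^2;|Y|>T^{1+\eps}]=O(1).
\end{equation}

Second, each rule will first be started at time $0$, and we will check the following condition.
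\begin{quote}
(R) The system regenerates, and there are $t_*,p>0$ such that every interval $[t,t+t_*]$ contains a regeneration time with probability at least $p$.
\end{quote}
By the elementary renewal theorem, (R) implies that cycles have finite mean. The system, with its Poisson inputs included, then has a stationary version on $\mathbb R$. Time averages of the shifted laws converge to it in total variation on each right half-line [Thorisson (2000, Chapter 10)]. In this version the rule is still obeyed, future inputs are Poisson and independent of the past, and probability bounds that were uniform in $t$ still hold. Each decision is made before the mark concerned is drawn, so the stationary version is nonanticipating.

\subsection{The blocking rule}\label{s:blk}

Take the offers to be the arrivals, so $\Lambda=\lambda$. Fix $0<c<\lambda\bar w$. Start empty, put $D(t)=\int_0^t(A-c)$, and
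\[
\text{admit an arrival at time $t$ if and only if $D(t)<0$.}
\]
Define the envelopes with $c_1=c$ and any noncritical $c_0\le c$. If $D(t)>0$, nothing has been admitted since the last zero of $D$. If $D(t)<0$, everything has. Hence
\begin{equation}\label{sand}
-L_t\le D(t)\le U_t .
\end{equation}

\begin{lemma}\label{l:blk}
The blocking rule has a stationary version with $\E A(0)=c$. If $\E|D(0)|^p<\infty$ in this version for some $0<p\le2$, then $H(A)\le1-p/2$.
\end{lemma}

\begin{proof}
The system regenerates when $B=D=0$. By \eqref{sand} there is $K_0$ such that, for every $t$, with probability at least $1/2$, both $|D(t)|$ and the total residual lifetime at $t$ are at most $K_0$. Fix an integer $n>2c$, and put $u=K_0+(2K_0+n)/c$. Consider the following event, which is independent of the past at $t$:
\begin{itemize}
\item there are no arrivals in $(t,t+u]$;
\item the next unit of time has exactly $n$ arrivals, each with lifetime in $[\ell,2\ell]$ and on for its whole life;
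\item there are no arrivals in the following $2\ell$ units.
\end{itemize}
For large fixed $\ell$ this event has a positive probability that does not depend on $t$.

When both events occur, $B(t+u)=0$ and $-K_0-cu\le D(t+u)\le-n$. So all $n$ arrivals are admitted. At time $t+u+1+2\ell$ the system is empty, and
\[
0<n\ell-K_0-c(u+1+2\ell)\le D\le2n\ell
\]
if $\ell$ is large. Then $D$ falls to zero within time $2n\ell/c$, with no admissions. This proves (R). The integral of $A-c$ over each cycle is zero, so $\E A(0)=c$.

Finally, $Y=D(T)-D(0)$ has a bounded $p$th moment. By \eqref{crude}, $\E Y^2\le KT^{(1+\eps)(2-p)}$.
\end{proof}

At an integer load the tail of $D$ is lighter than the envelopes alone show. Once $m$ long sessions are present, admissions stop almost at once. Two of the long sessions must therefore arrive close together.

\begin{lemma}\label{l:int}
In the unit-rate case with $c=m$ a positive integer, the stationary blocking rule satisfies $\PP(D(0)>x)\le x^{1-2\beta+o(1)}$.
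\end{lemma}

\begin{proof}
Fix $b\in(1/\beta,1)$ and $C>3/(b\beta-1)$. Put $S=x^C$ and $q=x^\eps$. Outside an event of probability $O(x^{-3})$:
\begin{enumerate}
\item[(i)] every arrival with $t_i<-S$ has $V_i\le|t_i|^b$;
\item[(ii)] $B^*(t)\le|t|^{(1-b)/2}$ for all $t<-S$;
\item[(iii)] $B^*(t)\le q$ and $L_t\le q$ on $[-2S,0]$.
\end{enumerate}
Indeed, (i) fails with probability at most $\lambda\int_S^\infty\bar G(t^b)\,dt$. Parts (ii) and (iii) follow from Lemma~\ref{l:env}(a), summed over dyadic scales for (ii).

Assume (i)--(iii) and $D(0)>x$, with $x$ large. Let $-s$ be the last zero of $D$ before $0$. Let $R_1\ge R_2\ge\cdots$ be the residual lifetimes at $-s$ of the sessions then in progress. Then
\begin{equation}\label{res}
\sum_i\min(R_i,s)>ms+x .
\end{equation}
By (i), these sessions all started in $[-2\max(s,S),-s]$. If $s>S$, the sum in \eqref{res} is at most $s^{(1-b)/2}(2s)^b<s$, which is impossible. So $s\le S$, and the sum has at most $q$ terms. Now \eqref{res} forces
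\[
R_{m+1}\ge x/q,\qquad R_m\ge s/q .
\]

Let $\sigma<\sigma'$ be the two latest start times among the sessions with residuals $R_1,\dots,R_{m+1}$. Of these sessions, $m$ are in progress throughout $[\sigma,\sigma']$, so $D$ is nondecreasing there. As $D(\sigma')<0$, every arrival in $(\sigma,\sigma']$ is admitted. Their work adds to $D$, and so
\[
m(\sigma'-\sigma)-L_{\sigma'}\le D(\sigma')-D(\sigma)\le L_\sigma .
\]
By (iii), $\sigma'-\sigma\le2q$.

Both of these two sessions have lifetime at least $x/q$. One of them also has lifetime $V\ge s/q$. Being in progress at $-s$, it started in $[-2qV,0]$. The expected number of such pairs of arrivals is at most
\[
2q\lambda\,\E[V;V\ge x/q]\cdot4q\lambda\,\PP(V\ge x/q)\le x^{1-2\beta+O(\eps)} .
\]
Since $2\beta-1<3$, the lemma follows.
\end{proof}

\subsection{The delay rule}\label{s:del}

Now let $c=\lambda\bar w$ and $0<\eta<\beta-1$. Put $\gamma=1/(\beta-\eta)\in(1/\beta,1)$. The offers are the ticks of an independent Poisson clock of rate $\Lambda=2\lambda$. A session started at a tick takes the mark of that tick. This does not change the law of the system, since marks are not observed before the start.

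Let $e(t)=\sup\{s\le t:N(s)=0\}$. Let $a(t)$ be the maximum of $t-e(t)$ and the ages of the sessions in progress. Define the target rate
\[
\hat c(t)=c+\frac c2\,(1+a(t))^{\gamma-1}.
\]
Start with $N=B=D=0$; we call this state \emph{rest}. The counter $D$ changes at rate $A-\hat c$, except that it is kept nonnegative while $N=0$. That is, a negative value is raised to $0$ when $N$ drops to $0$, and $D$ is reflected at $0$ until the next arrival. The rule is:
\[
\text{at a tick $t$, start the first waiting session if and only if $N(t-)>0$ and $D(t-)<0$.}
\]
All paths are taken right-continuous. Note that $N\le1$ on the closure of $\{t:N(t)=0\}$.

Define the envelopes with $c_1=3c/2<\Lambda\bar w$ and any noncritical $c_0\le c$. Write $\kappa=\kappa(c_0)$. The only jumps of $D$ are upward jumps to $0$. While $D>0$ no session starts. While $D<0$ we have $N>0$, so every tick is used. As $c_0\le\hat c\le c_1$, the bounds \eqref{sand} hold again.

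For an interval $I$, let $U^*$ and $L^*$ be the suprema of $U$ and $L$ over $I$. The adjustments to $D$ are upward and occur only when $N=0$. So for $s<t$ in $I$,
\begin{align}
\int_s^t(A-\hat c)&\le U^*+L^*,\label{up}\\
\int_s^t(A-\hat c)&\ge-(U^*+L^*)\qquad\text{if $N>0$ on $(s,t)$.}\label{down}
\end{align}
For the system started at time $0$, intervals are intersected with $[0,\infty)$.

Let $I$ have length $T$, and let $T^{1/\beta+\eps}\le y\le T$. Call an offer \emph{big} if its lifetime exceeds $y$ and it is alive at some time in $I$. By \eqref{kar},
\begin{equation}\label{big}
\text{the number of big offers is Poisson with mean at most }T^{1+o(1)}y^{-\beta}.
\end{equation}
Let $A_y$ be the traffic rate of the sessions with lifetime at most $y$. Thus $A\ge A_y$, with equality at those times in $I$ when no big session is in progress.

\begin{lemma}\label{l:cons}
With overwhelming probability, uniformly in $I$ and $y$,
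\begin{equation}\label{cons}
\Bigl|\int_s^t(A_y-c)+\bar w\,(N(t)-N(s))\Bigr|\le yT^\eps\qquad\text{for all $s<t$ in $I$.}
\end{equation}
\end{lemma}

\begin{proof}
The sessions started after the left end of $I$ have i.i.d.\ marks. Their truncated works $w_n\mathbf 1\{V_n\le y\}$ are bounded by $y$. By \eqref{kar} and $T\bar G(y)\to0$, their second moment is $o(y^2/T)$ and their mean is $\bar w-o(y/T)$. The following statements therefore hold with overwhelming probability.
\begin{itemize}
\item At most $4\lambda T$ sessions start in $I$.
\item Every block of $n$ consecutive truncated works, among the first $4\lambda T$, has sum within $yT^{\eps/2}$ of $n\bar w$. This follows from Bernstein's inequality and a union bound.
\item Every $(s,t]\subset I$ has a number of arrivals within $y$ of $\lambda(t-s)$, since $1/\beta>1/2$.
\item At every time in $I$, the residual work of the sessions in progress with lifetime at most $y$ is at most $yT^{\eps/2}$, by Lemma~\ref{l:env}(a).
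\end{itemize}
Now $\int_s^tA_y$ equals the truncated work of the sessions started in $(s,t]$, plus the residual work at $s$, minus that at $t$. The number of starts is the number of arrivals minus $N(t)-N(s)$. Since $c=\lambda\bar w$, this gives \eqref{cons}.
\end{proof}

\begin{lemma}\label{l:wait}
The delay rule has a stationary version, and it belongs to $\mathcal D_\eta$.
\end{lemma}

\begin{proof}
Consider the system started at rest. Fix $t\ge0$, and take $I=[t-T,t]$ and $y=T^{\gamma-2\eps}$. Let $\Omega_T$ be the event that there is no big offer, $U^*\le y$, $L^*\le y$, and \eqref{cons} holds. Since $\kappa\ge\beta-1$, Lemmas~\ref{l:env} and \ref{l:cons} together with \eqref{big} give, uniformly in $t$,
\[
\PP(\Omega_T^c)\le T^{1+o(1)}y^{-\beta}=T^{1-\gamma\beta+O(\eps)} .
\]

Suppose that $\Omega_T$ holds and $t-e(t)\le T$. On $(e(t),t)$ we have $N>0$, $A=A_y$ and $a\le T$. Also $N(e(t))\le1$. Combining \eqref{down} and \eqref{cons} on this interval gives
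\begin{equation}\label{key}
\frac c2(1+T)^{\gamma-1}(t-e(t))+\bar wN(t)\le yT^\eps+2y+\bar w=o(T^\gamma).
\end{equation}
For large $T$ this excludes $t-e(t)>T/2$. Therefore $\PP(T/2<t-e(t)\le T)\le\PP(\Omega_T^c)$. Since $\gamma\beta>1$, we can sum over dyadic scales to get
\[
\PP(t-e(t)>T)\le T^{1-\gamma\beta+O(\eps)}.
\]
Inequality \eqref{key} also excludes $N(t)>T^\gamma$. Taking $T=x^{1/\gamma}$, we obtain
\begin{equation}\label{Ntail}
\sup_{t\ge0}\PP(N(t)>x)\le x^{1/\gamma-\beta+o(1)}=x^{-\eta+o(1)} .
\end{equation}

It remains to check (R). The system regenerates at each arrival that finds it at rest. By \eqref{sand} and \eqref{Ntail}, there is an integer $K_0$ such that, with probability at least $1/2$, each of $N(t)$, $|D(t)|$ and the total residual lifetime at $t$ is at most $K_0$.

From such a state, suppose arrivals are switched off. Let $\Gamma$ be $K_0$ plus the sum of the lifetimes of the at most $K_0$ sessions still to start. The time needed to reach rest has three parts.
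\begin{itemize}
\item The time with $B>0$ is at most $\Gamma$.
\item The time with $B=0$ and $D>0$ is at most $(K_0+\Gamma)/c$.
\item The remaining time is spent waiting for at most $K_0$ ticks.
\end{itemize}
So there is a constant $u$ such that rest is reached within time $u$ with probability at least $1/2$. Independently, with a fixed positive probability, the first arrival after $t$ falls in $(t+u,t+u+1]$. This proves (R), and \eqref{Ntail} passes to the stationary version.
\end{proof}

\begin{lemma}\label{l:dvar}
The stationary delay rule has $H(A)\le\max\{h(\eta),\,1-\kappa(c_0)/2\}$.
\end{lemma}

\begin{proof}
Take $I=[0,T]$ and $Y=\int_0^T(A-c)$. Note that $2h(\eta)=1+\gamma(2-\beta)>2/\beta$.

\emph{Step 1: deviations up to $T^\gamma$.} Let $T^{1/\beta+\eps}\le y\le T^\gamma$. If there is no big offer, $N(0)$ and $N(T)$ are at most $y$, and \eqref{cons} holds, then $|Y|\le2yT^\eps$. We have $y^{-\eta}=y^{1/\gamma-\beta}\le Ty^{-\beta}$. So \eqref{big} and Lemma~\ref{l:wait} give
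\[
\PP(|Y|>2yT^\eps)\le T^{1+o(1)}y^{-\beta}.
\]
Integrating over $y$,
\begin{equation}\label{step1}
\E\min(Y^2,T^{2\gamma+2\eps})\le T^{2/\beta+O(\eps)}+T^{1+\gamma(2-\beta)+O(\eps)}=T^{2h(\eta)+O(\eps)}.
\end{equation}

\emph{Step 2: larger deviations.} Take $y=T^\gamma$. By \eqref{big} and $\gamma\beta>1$, there is a constant $k$ such that the following holds with probability $1-O(T^{-4})$: there are at most $k$ big offers, $L^*\le y$, and \eqref{cons} holds. We claim that on this event
\begin{equation}\label{step2}
|Y|\le K(U^*+T^{\gamma+\eps}).
\end{equation}

Suppose that $N>0$ throughout $(s,t)\subset I$, or that one fixed session is in progress throughout $(s,t)$. Then $a(u)\ge u-s$ there, so
\begin{equation}\label{bonus}
0\le\int_s^t(\hat c-c)\le KT^\gamma .
\end{equation}
Let $\mathcal E$ be the closure of $\{t\in I:N(t)=0\}$. If $\mathcal E$ is empty, \eqref{step2} follows from \eqref{up}, \eqref{down} and \eqref{bonus}. Otherwise let $t_0=\min\mathcal E$ and $t_1=\max\mathcal E$. The same three bounds handle $(0,t_0)$ and $(t_1,T)$. Since $N\le1$ on $\mathcal E$, \eqref{cons} gives
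\[
\int_{t_0}^{t_1}(A-c)\ge-T^{\gamma+\eps}-\bar w.
\]

For the upper bound on $[t_0,t_1]$, take a big session that is in progress at some time in this interval. Let $[s,t]$ be the closure of the part of its life in $[t_0,t_1]$. Enlarge it to $[s',t']$, where $s'$ is the last point of $\mathcal E$ not after $s$, and $t'$ is the first point of $\mathcal E$ not before $t$. Then \eqref{bonus} applies to each of $(s',s)$, $(s,t)$ and $(t,t')$.

The union of the enlarged intervals has at most $k$ components. By \eqref{up}, each contributes at most $U^*+L^*+KT^\gamma$ to $\int(A-c)$. The rest of $[t_0,t_1]$ consists of at most $k+1$ intervals with endpoints in $\mathcal E$, on which $A=A_y$. By \eqref{cons}, each contributes at most $T^{\gamma+\eps}+\bar w$. This proves \eqref{step2}.

\emph{Step 3: the second moment.} By \eqref{crude} and the Cauchy--Schwarz inequality, the exceptional event of Step 2 contributes $O(1)$ to $\E Y^2$. So does $\{|Y|>T^{1+\eps}\}$. Hence \eqref{step2} gives
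\[
\E Y^2\le K\,\E\min(Y^2,T^{2\gamma+2\eps})+K\,\E[\min(U^*,T^{1+\eps})^2]+O(1).
\]
By Lemma~\ref{l:env}(b), the second expectation is at most
\[
1+K\int_1^{T^{1+\eps}}(x+T)\,x^{-\kappa+\eps}\,dx\le T^{\max\{1,\,2-\kappa\}+O(\eps)} .
\]
Combine this with \eqref{step1}, use $h(\eta)>1/2$, and let $\eps\downarrow0$.
\end{proof}

\subsection{Proof of main results}\label{s:proofs}

Theorem~\ref{t:lower} was proved in Section~\ref{s:low}. The \emph{signal-based form} of either rule is obtained by running it in the unit-rate case, so that it controls $B$, and then attaching independent on--off processes to the sessions.

\begin{proof}[Proof of Theorem~\ref{t:block}]
(a) The lower bound is Theorem~\ref{t:lower}. For the upper bound, use the blocking rule with $c_0=c=m\mu$. By \eqref{sand} and Lemma~\ref{l:env}, $\E|D(0)|^p<\infty$ for all $0<p<\kappa(c)$. Now apply Lemma~\ref{l:blk}.

(b) The lower bounds follow from Lemma~\ref{l:signal} and Theorem~\ref{t:lower}. Use the signal-based form of the blocking rule with target $m$. If $m$ is not an integer, the proof of (a) gives $H(B)\le\max\{0,1-\lceil m\rceil(\beta-1)/2\}$. If $m$ is an integer, then $\E|D(0)|<\infty$ by \eqref{sand} and Lemmas~\ref{l:env}(a) and \ref{l:int}, because $2\beta-1>1$. So $H(B)\le1/2\le H_0$. In both cases Lemma~\ref{l:signal} completes the proof.
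\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:delay}]
Lemma~\ref{l:dlower} gives the lower bound $h(\eta)$. Lemma~\ref{l:signal} gives $H_0$ for signal-based policies. Here $c=\rho\mu$. Theorem~\ref{t:lower} gives $f(\rho)$, with $(i,j)=(1,0)$ if $\rho<1$ and $(i,j)=(0,1)$ if $1<\rho<1/\mu$.

Starting every session on arrival is a signal-based policy with $N\equiv0$. For it,
\[
\Var\int_0^TB=2\lambda\int_0^T\!\!\int_0^y\bar G_I(x)\,dx\,dy=T^{3-\beta+o(1)},
\]
so $H(A)=(3-\beta)/2$ by Lemma~\ref{l:signal}. This settles the cases $\rho<1$ and $\eta\ge\beta-1$.

Let $\rho>1$ and $0<\eta<\beta-1$, and use the delay rule. If $\rho<1/\mu$, choose a noncritical $c_0\in(\mu,c)$. Every pair in \eqref{kappa} then has $j\ge1$ or $i\ge2$, so
\[
\kappa(c_0)\ge\min\{\alpha_1+\beta-2,\ 2(\beta-1)\}.
\]
If $\rho>1/\mu$, choose a noncritical $c_0\in(1,c)$. Then $i+j\ge2$, so $\kappa(c_0)\ge2(\beta-1)$. Since $2-\beta<1/\beta<h(\eta)$, Lemma~\ref{l:dvar} proves (a).

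For (b), use the signal-based form, with a noninteger $c_0\in(1,\rho)$. Again $\kappa(c_0)\ge2(\beta-1)$, so $H(B)\le h(\eta)$, and Lemma~\ref{l:signal} applies. The case $\eta=0$ follows by letting $\eta\downarrow0$.
\end{proof}

\section{Backlog and Brownian limit under blocking}\label{s:queue}

Rolls (2010) hoped that session signals might bring the queueing behavior of Brownian workloads. Part (a) below shows that signal-based blocking gives the actual traffic a Brownian limit, with nonrandom centering. Part (b) shows that blocking based on measured traffic can do better than Brownian input, whose mean backlog has order $1/\zeta$ at spare capacity $\zeta$.

\begin{theorem}
Let $0<m<\rho$ and $c=m\mu$.
\begin{enumerate}
\item[(a)] Suppose $\alpha_{\min}+\beta>3$. Under the signal-based blocking rule, the finite-dimensional distributions of $T^{-1/2}\int_0^{Tt}(A-c)$ converge to those of Brownian motion with variance parameter $2(m/\mu_V)\int_0^\infty r\bar G_I$.
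\item[(b)] Suppose $c$ is not critical and $\kappa(c)>1$. Under the blocking rule applied to $A$, the stationary backlog $Q=\sup_{t\ge0}\int_{-t}^0(A-c-\zeta)$ satisfies $\E Q\le K\log(2/\zeta)$ for $0<\zeta\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $n(T)$ be the number of starts in $(0,T]$. Then
\[
\int_0^T(A-c)=\mu\,(D(T)-D(0))+\sum_{n=1}^{n(T)}(w_n-\mu V_n)+O_P(1).
\]
The last term comes from the sessions in progress at $0$ and $T$. It is tight by stationarity, as is the first term. The summands are i.i.d.\ with mean zero and variance $2\int_0^\infty r\bar G_I<\infty$. By regeneration, $n(T)/T\to m/\mu_V$ almost surely. Donsker's theorem and a random change of time give the claim.

(b) By \eqref{sand}, $Q\le U_0+\sup_{t\ge0}(L_{-t}-\zeta t)$. Lemma~\ref{l:env}(b) gives $\E U_0<\infty$. By Lemma~\ref{l:env}(a), the supremum exceeds $x$ with probability at most
\[
\sum_{n\ge0}\PP(L_0>x+\zeta n-c)\le K\zeta^{-1}e^{-\theta x}.
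\]
Integrate the minimum of this bound and $1$.
\end{proof}

\section{Conclusions}\label{s:conc}

When session starts can be controlled, the Hurst index is no longer fixed by the tail indices. Its least value also depends on the load and on what the controller may see and do. Blocking lowers it in steps, as more long sessions are needed to exceed the mean rate. Delay can lower it at most to $1/\beta$, and any reduction requires a number of waiting sessions with infinite mean. The exponent found by random centering is the exact limit for controllers that see only session signals.

Theorem~\ref{t:block}(a) leaves the critical rates open. Theorem~\ref{t:delay} leaves open $\rho=1$ and, in part (a), $\rho=1/\mu$. The integer case of Theorem~\ref{t:block}(b) shows that the answer at such a load can lie below the values on both sides. The constants in front of the optimal powers of $T$ are also unknown. Finally, the variance here can be driven by rare events: the Brownian limit of Section~\ref{s:queue} holds even at loads where $H(A)>1/2$. It would be useful to know how long a trace must be before each step of the staircase can be observed.

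\end{document}
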